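# A Hilbert Space Filter Is Worth Exactly Two Observations in Reversible Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert space filter of Song, Huang, Smola and Fukumizu is trained on the true previous state and run on its own previous belief. We ask how much it gains from its memory. For every reversible hidden Markov model with an absolute spectral gap, the steady-state error of its infinite-data limit equals the error of the best additive regression on the *last two observations*. For sampled continuous-time reversible dynamics, the entire past therefore reduces the squared error by at most one half. Without reversibility the filter can diverge, and the sharp threshold is a maximal correlation of $\sqrt3/2$ between consecutive states. For compact transition operators, we prove that the learned filter inherits both behaviors. Finally, we show that a finite chain switching at rate $\epsilon$ can be decoded from the belief state, with vanishing regularization $\lambda$, if and only if $\lambda/\epsilon\to\infty$.

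## 1. Introduction

Conditional embeddings represent conditional distributions by operators between reproducing kernel Hilbert spaces (RKHSs). Song et al. (2009) introduced them together with a simple filter. It regresses the features of the next state additively on the current state and the next observation. At test time the current state is unknown, so the current belief takes its place.

Song et al. compared this filter experimentally with a regression that ignores the dynamics. In this paper, we ask the quantitative question behind that comparison: *how many observations is the recursion worth?* Every past observation enters the belief, so one might expect the answer to grow with the mixing time. For reversible dynamics the answer is two, whatever the mixing time and the observation model.

Our main contributions are as follows.

1. We prove this identity for every square-integrable function of the state. We extend it to filters that read blocks of observations, and we determine all finite chains for which it holds under every observation model.
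2. We find the largest possible spectral radius of the recursion for a given maximal correlation. We prove that the learned filter converges uniformly in time when this radius is below one, and diverges exponentially when it is above one.
3. For slowly switching chains, we show that no choice of kernels or regularization makes the belief accurate. We find how much regularization is needed for an arbitrary decoder to recover the state from it.

*Table 1. Table of notation*

| | state | observation |
|---|---|---|
| variable | $s_t$ | $o_t$ |
| feature map, RKHS | $\varphi,\ \mathcal F$ | $\psi,\ \mathcal H$ |
| centered $L^2$ functions | $\mathcal L_s$ | $\mathcal L_o$ |
| centering map | $S:\mathcal F\to\mathcal L_s$ | $U:\mathcal H\to\mathcal L_o$ |
| model operator | $P:\mathcal L_s\to\mathcal L_s$ | $B:\mathcal L_o\to\mathcal L_s$ |
| regression coefficient | $A:\mathcal L_s\to\mathcal L_s$ | $K:\mathcal L_s\to\mathcal L_o$ |

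## 2. Hilbert Space Filtering

**Setting.** Let $(s_t,o_t)_{t\in\mathbb Z}$ be a stationary hidden Markov model on standard Borel spaces. Write $\mathcal L_s$ and $\mathcal L_o$ for the mean-zero, square-integrable functions of one state and one observation. Unmarked norms of functions and random variables are $L^2$ norms. Define

$$Pf(s)=\mathbb E[f(s_1)\mid s_0=s],\qquad Bh(s)=\mathbb E[h(o_0)\mid s_0=s],$$

and put $M=BB^*$ and $N=I-M$, so that $0\preceq M\preceq I$.

We assume throughout that the *maximal correlation* $\rho=\|P\|$ is less than one. Conditioning first on $s_1$ shows that every centered function $\xi$ of the process at times $t\ge1$ satisfies

$$\|\mathbb E[\xi\mid s_0]\|\le\rho\|\xi\|.\tag{1}$$

The chain is *reversible* when $P=P^*$. In that case time reversal preserves the joint law of states and observations.

**Kernels.** The kernels on states and observations are measurable, characteristic and bounded by one, with separable RKHSs $\mathcal F$ and $\mathcal H$. The maps $S$ and $U$ subtract from a function its stationary mean. Both have Hilbert–Schmidt norm at most one. Both have dense range, because the RKHS of a characteristic kernel is dense in $L^2$ modulo constants (Klebanov et al., 2020, Lemma A.4). We never assume that conditional expectations belong to an RKHS.

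**Algorithm.** Given a stationary training trajectory and $g\in\mathcal F$, let $(\hat Ag,\hat Kg,\langle\hat b,g\rangle)$ be the triple $(f,h,c)$ minimizing

$$\frac1m\sum_{i=1}^m\big(g(s_i)-f(s_{i-1})-h(o_i)-c\big)^2+\lambda\big(\|f\|_{\mathcal F}^2+\|h\|_{\mathcal H}^2\big).\tag{2}$$

On an independent test trajectory, the filter starts at the empirical mean embedding $\hat\mu_0$ and computes

$$\hat\mu_t=\hat A^*\hat\mu_{t-1}+\hat K^*\psi(o_t)+\hat b.\tag{3}$$

Here $\hat A^*$ and $\hat K^*$ are the estimates of $\mathcal T_1$ and $\mathcal T_2$ in Song et al. (2009, Equation 11 and Theorem 9). Their formula omits the intercept that centered embeddings require (Klebanov et al., 2020). Omitting it shifts $\hat\mu_t$ by a vector that does not depend on the test data. This changes neither the variance of the error nor the information in the belief, so our negative results apply to both versions.

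## 3. The Error of the Limiting Filter

We first remove sampling error and regularization from (2). Section 4 justifies this passage to the limit.

**Definition 1** *For $g\in\mathcal L_s$, let $(Ag,Kg)\in\mathcal L_s\times\mathcal L_o$ minimize $\|g(s_1)-f(s_0)-h(o_1)\|$ over $(f,h)$. The limiting filter estimates $g(s_t)$ by*

$$F_t(g)=F_{t-1}(Ag)+Kg(o_t)=\sum_{j=0}^{t-1}KA^jg(o_{t-j}),\qquad F_0=0.$$

*Its error is $\mathcal E_t(g)=\|g(s_t)-F_t(g)\|^2$.*

By (1), the two spaces of regressors have a closed direct sum, so the minimizer exists and is unique. The normal equations are $A=P(I-BK)$ and $K=B^*(I-P^*A)$, which give

$$A=(I-PMP^*)^{-1}PN.\tag{4}$$

We compare the filter with regressions on one and two observations:

$$\mathcal R_1(g)=\min_{h\in\mathcal L_o}\|g(s_1)-h(o_1)\|^2,\qquad \mathcal R_2(g)=\min_{h_0,h_1\in\mathcal L_o}\|g(s_1)-h_0(o_0)-h_1(o_1)\|^2.$$

**Theorem 2** *If the chain is reversible, then for every observation model, every $g\in\mathcal L_s$ and every $t\ge1$,*

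$$\mathcal R_2(g)\ \le\ \mathcal E_t(g)\ \le\ \Big(1+\frac{\rho^{2t}}{1-\rho^2}\Big)\mathcal R_2(g).$$

**Proof** We show that the two errors satisfy the same recursion. Let

$$r(g)=g(s_1)-Ag(s_0)-Kg(o_1)$$

be the regression residual. It is orthogonal to all functions of $s_0$. By the Markov property, it has mean zero given the whole process up to time $0$. The error $g(s_t)-F_t(g)$ is the sum of $Ag(s_{t-1})-F_{t-1}(Ag)$ and a time shift of $r(g)$. Hence

$$\mathcal E_t(g)=\mathcal E_{t-1}(Ag)+\|r(g)\|^2,\qquad \mathcal E_0(g)=\|g\|^2.\tag{5}$$

Now let $\mathcal V=\{h_0(o_0)+h_1(o_1):h_0,h_1\in\mathcal L_o\}$. For $i=0,1$, let $e_i(g)$ be the component of $g(s_i)$ orthogonal to $\mathcal V$. Thus $\mathcal R_2(g)=\|e_1(g)\|^2$, and we put $\mathcal R_2'(g)=\|e_0(g)\|^2$.

The residual is orthogonal to functions of $o_1$ by definition, and to functions of $o_0$ by the first paragraph. Projecting its definition onto $\mathcal V^\perp$ gives

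$$e_1(g)=e_0(Ag)+r(g).$$

The two summands are orthogonal, since $r(g)$ is orthogonal to both $Ag(s_0)$ and $\mathcal V$. Therefore

$$\mathcal R_2(g)=\mathcal R_2'(Ag)+\|r(g)\|^2.\tag{6}$$

Equations (5) and (6) hold for any chain. For a reversible chain, exchanging times $0$ and $1$ preserves the law and the space $\mathcal V$, so $\mathcal R_2'=\mathcal R_2$. Subtracting (6) from (5) and iterating,

$$\mathcal E_t(g)-\mathcal R_2(g)=\|A^tg\|^2-\mathcal R_2(A^tg)\ \in\ \big[0,\|A^tg\|^2\big].\tag{7}$$

It remains to bound $A^tg$. Put $\xi=g(s_1)-Kg(o_1)$, so that $Ag(s_0)=\mathbb E[\xi\mid s_0]$ and $\|\xi\|^2\ge\mathcal R_2(g)$. By (1), we have $\|Ag\|^2\le\rho^2\|\xi\|^2$ and $\|r(g)\|^2\ge(1-\rho^2)\|\xi\|^2$. With (6), these imply

$$\mathcal R_2(Ag)\le\rho^2\mathcal R_2(g),\qquad \|Ag\|^2\le\frac{\rho^2}{1-\rho^2}\mathcal R_2(g).$$

Thus $\|A^tg\|^2\le\rho^{2t}\mathcal R_2(g)/(1-\rho^2)$, and (7) proves the theorem. ■

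The filter and the two-observation regression are generally different estimators, since the filter depends on arbitrarily old observations. It is their errors that coincide.

Summing Theorem 2 over $g=Sg_i$, for an orthonormal basis $(g_i)$ of $\mathcal F$, gives the same statement for the squared RKHS error in estimating $\varphi(s_t)$. For a linear function of the state in a reversible linear Gaussian model, it says that the filter is exactly as accurate as a Kalman filter started two observations ago.

**The gain over regression.** A reversible continuous-time Markov process sampled at regular intervals has $P\succeq0$. For such dynamics we obtain a universal bound.

**Theorem 3** *If $P=P^*\succeq0$, then $\frac12\mathcal R_1(g)\le\lim_t\mathcal E_t(g)\le\mathcal R_1(g)$.*

**Proof** The upper bound is $\mathcal R_2\le\mathcal R_1$. For the lower bound, let $u=g(s_1)-h_0(o_0)-h_1(o_1)$, and let $u'$ be the same expression with the two times exchanged. Then $u+u'=v_0+v_1$, where $v_i=g(s_i)-(h_0+h_1)(o_i)$. With $f=g-B(h_0+h_1)$, we have $\mathbb E[v_0v_1]=\langle f,Pf\rangle\ge0$. Hence

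$$4\|u\|^2\ge\|u+u'\|^2\ge2\|v_1\|^2\ge2\mathcal R_1(g).\qquad■$$

Section 7 shows that both constants are optimal.

**Longer windows.** One might try to improve the filter by giving it a block of observations at each update. The recursion is then still worth exactly one additional observation, even if the interior of the block enters nonlinearly.

Fix $n\ge1$ and a linear subspace $\mathcal L\subseteq\mathcal L_o$. Let $\mathcal W$ be a linear space of centered square-integrable functions of $(o_1,\dots,o_{n-1})$, invariant under reversal of the arguments. Put

$$\mathcal V_+=\overline{\mathcal W+\mathcal L(o_n)},\qquad \mathcal V=\overline{\mathcal L(o_0)+\mathcal V_+}.$$

The *block filter* regresses $g(s_n)$ on $\mathcal L_s(s_0)+\mathcal V_+$ and iterates over consecutive blocks as in Definition 1.

**Theorem 4** *For a reversible chain, the error after $t$ blocks satisfies Theorem 2, with $\mathcal R_2(g)$ replaced by the squared distance from $g(s_n)$ to $\mathcal V$.*

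**Proof** By (1), the sum $\mathcal L_s(s_0)+\mathcal V_+$ is closed and direct. The residual has mean zero given the process up to time $0$, and it is orthogonal to $\mathcal V_+$, hence to $\mathcal V$. The reversal $j\mapsto n-j$ preserves $\mathcal V$ and exchanges $s_0$ with $s_n$. These facts and (1) are all that the proof of Theorem 2 uses. ■

The case $\mathcal L=\{0\}$ is prediction of $s_n$ from $o_1,\dots,o_{n-1}$. Then $\mathcal V=\mathcal V_+$, and the recursion gains nothing at all.

**The role of reversibility.** On finite spaces, Theorem 2 has a converse up to a sign.

**Theorem 5** *For a finite chain, $\mathcal E_t(g)\to\mathcal R_2(g)$ holds for all $g$ and all observation models if and only if $P^*=P$ or $P^*=-P$ on $\mathcal L_s$.*

**Proof** Suppose $P^*=-P$. For centered functions $a,b$ of $(s,o)$, write $a_t=a(s_t,o_t)$ and $b_t=b(s_t,o_t)$. Then $\mathbb E[a_0b_1]=-\mathbb E[a_1b_0]$, so $\|a_0+b_1\|=\|a_1-b_0\|$. This gives $\mathcal R_2'=\mathcal R_2$, which was the only use of reversibility in Theorem 2.

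Conversely, the convergence together with (5) and (6) implies $\mathcal R_2(Ag)=\mathcal R_2'(Ag)$. For $v\in\mathcal L_s$ and small $\eta$, choose $o_t\in\{-1,1\}$ with $\mathbb E[o_t\mid s_t]=\eta v(s_t)$. Then $A=P+O(\eta^2)$ and $\mathbb E[o_0o_1]=O(\eta^2)$, so

$$\mathcal R_2(f)=\|f\|^2-\eta^2\langle v,f\rangle^2-\eta^2\langle v,Pf\rangle^2+O(\eta^4).$$

The same expansion holds for $\mathcal R_2'$, with $P^*$ in place of $P$. Hence, for all $v$ and $g$,

$$\langle v,(P^2-P^*P)g\rangle\,\langle v,(P^2+P^*P)g\rangle=0.$$

One of these two polynomials vanishes identically, so $P^2=\sigma P^*P$ for a sign $\sigma$. Then $\|P-\sigma P^*\|_{HS}^2=2\operatorname{tr}P^*P-2\sigma\operatorname{tr}P^2=0$. ■

## 4. Stability and Learning from Samples

**A sharp threshold.** Reversibility makes the recursion stable. In general, $A$ can expand even though $P$ contracts. Write $\operatorname{spr}(A)$ for the spectral radius.

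**Theorem 6** *For every model,*

$$\operatorname{spr}(A)\le\begin{cases}\rho,&\rho\le1/\sqrt2,\\[2pt] \dfrac1{2\sqrt{1-\rho^2}},&\rho\ge1/\sqrt2.\end{cases}$$

*For each $\rho\in(0,1)$, equality holds in a linear Gaussian model on $\mathbb R^2$ with compact $P$. The errors $\mathcal E_t(g)$ remain bounded for all models with maximal correlation $\rho$ if and only if $\rho<\sqrt3/2$.*

**Proof** Complexify $\mathcal L_s$. A spectral value $z$ of largest modulus is an approximate eigenvalue. By (4), there is a sequence of unit vectors $v$ along which

$$z\langle(I-PMP^*)v,v\rangle=\langle PNv,v\rangle+o(1).$$

Put $w=P^*v$ and $a=\langle Nw,w\rangle^{1/2}\le\rho$. The inner product on the left equals $1-\|w\|^2+a^2\ge1-\rho^2+a^2$. The one on the right has modulus $|\langle Nv,w\rangle|\le a$. Therefore

$$|z|\le\max_{0\le a\le\rho}\frac{a}{1-\rho^2+a^2},$$

which is the stated bound.

For equality, take the maximizing $a$ and let $d=(a,b)^\top$ with $a^2+b^2=\rho^2$. Let $s_t=(x_t,y_t)$ be standard normal, with

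$$s_{t+1}=x_t\,d+\zeta_{t+1},\qquad \zeta_t\sim\mathcal N(0,I-dd^\top)\ \text{independent},\qquad o_t=y_t.$$

The two consecutive states depend on each other only through the normal pair $(x_0,d^\top s_1/\rho)$, whose correlation is $\rho$. By Mehler's formula, the nonzero singular values of $P$ are $\rho,\rho^2,\dots$. Gaussian conditioning gives

$$\mathbb E[x_1\mid s_0,o_1]=\frac{a}{1-b^2}\,x_0-\frac{ab}{1-b^2}\,o_1.\tag{8}$$

This is already additive. So the coordinate function $x$ is an eigenfunction of $A$, with eigenvalue $a/(1-\rho^2+a^2)$.

Finally, (5) gives $\mathcal E_t(g)=\|A^tg\|^2+\sum_{j<t}\|r(A^jg)\|^2$. This is bounded when $\operatorname{spr}(A)<1$. In the example $r(x)\ne0$, so it is unbounded once the eigenvalue reaches one. That happens exactly when $\rho\ge\sqrt3/2$. ■

**The learned filter.** Define the embedded limiting filter $\mu_t\in\mathcal F$ by

$$\langle\mu_t,g\rangle=\mathbb E[g(s_0)]+F_t(Sg).$$

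This is well defined because $S$ is Hilbert–Schmidt. The next theorem assumes that $P$ is compact. This holds on finite spaces, and whenever the transition density is square integrable with respect to the product of the stationary laws.

**Theorem 7** *Let $P$ be compact, and let $\lambda\to0$ with $m\lambda^4\to\infty$. Expectations below are over the test trajectory, and probabilities are over the training data.*

*(a) If $\operatorname{spr}(A)<1$, then $\sup_{t\ge0}\mathbb E\|\hat\mu_t-\mu_t\|_{\mathcal F}^2\to0$ in probability.*

*(b) If $\operatorname{spr}(A)>1$, then with probability tending to one, $\mathbb E\|\hat\mu_t-\varphi(s_t)\|_{\mathcal F}^2$ grows exponentially in $t$.*

**Proof** *Regularization.* The population version of (2) depends on $g$ only through $Sg$, and makes sense for every target in $\mathcal L_s$. Its solution therefore has the form $A_\lambda=XS$, $K_\lambda=YS$. Comparison with the zero solution gives $\|X\|,\|Y\|\le\lambda^{-1/2}$, and the same bound for $\hat A$ and $\hat K$. Put

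$$\bar A=SX,\quad \bar K=UY,\quad G_s=S(S^*S+\lambda)^{-1}S^*,\quad G_o=U(U^*U+\lambda)^{-1}U^*,$$

and $M_\lambda=BG_oB^*\preceq M$. The normal equations give

$$\bar A=G_sP(I-B\bar K),\qquad \bar K=G_oB^*(I-P^*\bar A),\tag{9}$$

and hence

$$\bar A=(I-G_sPM_\lambda P^*)^{-1}G_sP(I-M_\lambda).\tag{10}$$

Since $S$ and $U$ have dense range, the positive contractions $G_s$ and $G_o$ converge strongly to the identity. Compactness of $P$ gives $G_sP\to P$ and $PM_\lambda\to PM$ in norm. Thus $\bar A\to A$ in norm, and $\bar K\to K$ strongly with bounded norms.

*Sampling.* For $j>i$, functions of $(s_{i-1},s_i,o_i)$ and $(s_{j-1},s_j,o_j)$ have correlation at most $\rho^{j-i-1}$. Applying this coordinatewise shows that all empirical feature means and covariances have error $O_p(m^{-1/2})$, the latter in Hilbert–Schmidt norm.

Write $\Theta=(A_\lambda,K_\lambda)=(C+\lambda)^{-1}C'$, where $C$ is the covariance of the regressors and $C'$ is their covariance with the target. Then

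$$\hat\Theta-\Theta=(\hat C+\lambda)^{-1}\big[\hat C'-C'-(\hat C-C)\Theta\big].$$

So $\delta:=\|\hat\Theta-\Theta\|=O_p(m^{-1/2}\lambda^{-3/2})$, and $\delta\lambda^{-1/2}\to0$ in probability. Put $\Delta=\hat A-A_\lambda$.

*Part (a).* Choose $\operatorname{spr}(A)<\theta<\theta_1<1$. Some power satisfies $\|A^n\|<\theta^n$, so $\|\bar A^j\|\le c\theta^j$ for all $j$ and all small $\lambda$. Since $A_\lambda^j=X\bar A^{j-1}S$, enlarging $c$ gives $\|A_\lambda^j\|\le c\lambda^{-1/2}\theta^j$. Expanding $(A_\lambda+\Delta)^j$ shows that, with probability tending to one, for all $j$,

$$\|\hat A^j\|\le c\lambda^{-1/2}\big(\theta+c\lambda^{-1/2}\delta\big)^j\le c\lambda^{-1/2}\theta_1^j.\tag{11}$$

The centered part of $\langle\hat\mu_t-\mu_t,g\rangle$ is $\sum_{j<t}D_jg(o_{t-j})$, where

$$\begin{aligned}D_j&=U\hat K\hat A^j-KA^jS\\&=U(\hat K-K_\lambda)\hat A^j+\sum_{i<j}\bar K\bar A^iS\Delta\hat A^{j-1-i}+(\bar K\bar A^j-KA^j)S.\end{aligned}$$

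The centered part of $\hat\mu_t-\mu_t$ thus has root mean square norm at most $\sum_{j\ge0}\|D_j\|_{HS}$. By (11), the first two terms contribute $O(\delta\lambda^{-1/2})$ to this sum. The third tends to zero in Hilbert–Schmidt norm for each $j$, and its norm is $O(\theta^j)$. So the whole sum tends to zero.

For the mean, recall that $\hat b$ makes the empirical residual mean zero. Therefore

$$\mathbb E\hat\mu_t-\mu_0=\hat A^*(\mathbb E\hat\mu_{t-1}-\mu_0)+\hat c,\qquad \|\hat c\|=O_p((m\lambda)^{-1/2}),$$

with $\hat c$ independent of $t$. Since $\mathbb E\mu_t=\mu_0$ and $\|\hat\mu_0-\mu_0\|=O_p(m^{-1/2})$, (11) bounds the mean error by $O_p(m^{-1/2}\lambda^{-1})$, uniformly in $t$.

*Part (b).* By (4), $A$ is compact. Choose a small disc around an eigenvalue of modulus greater than one, disjoint from the closed unit disc, whose boundary $\Gamma$ avoids the spectrum. For small $\lambda$, the operator $\bar A$ has an eigenvalue inside $\Gamma$ and a uniformly bounded resolvent on $\Gamma$.

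The operator $A_\lambda=XS$ has the same nonzero eigenvalues as $\bar A=SX$. On $\Gamma$,

$$(\zeta-A_\lambda)^{-1}=\zeta^{-1}\big(I+X(\zeta-\bar A)^{-1}S\big)=O(\lambda^{-1/2}).$$

With probability tending to one, $\Gamma$ therefore avoids the spectrum of $A_\lambda+\tau\Delta$ for all $\tau\in[0,1]$. By continuity of the Riesz projection, $\hat A$ has an eigenvalue $z$ inside $\Gamma$. Let $g$ be a complex eigenvector with $\|g\|_{\mathcal F}=1$, and put $h=U\hat Kg$.

Replacing empirical covariances by their expectations in the first normal equation gives

$$z(S^*S+\lambda)g+S^*PBh=S^*PSg+O_p((m\lambda)^{-1/2}).$$

If $h=0$, pairing with $g$ yields $|z|(\|Sg\|^2+\lambda)\le\rho\|Sg\|^2+o_p(\lambda)$. Since $|z|>1$, we conclude that $h\ne0$ with probability tending to one.

Evaluate the belief at $g$, extending it complex linearly. The centered part is $z^t\sum_{i=1}^tz^{-i}h(o_i)$. The sum converges in $L^2$ to a variable $W$ satisfying $zW=h(o_1)+W'$, where $W'$ is a time shift of $W$. Thus $W\ne0$, and the variance grows like $|z|^{2t}$. Since $\varphi$ is bounded, (b) follows. ■

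For a reversible chain, the proof of Theorem 2 gives $\operatorname{spr}(A)\le\rho$. Under the assumptions of Theorem 7, the RKHS error of algorithm (3) therefore converges to the two-observation error as $m,t\to\infty$, at any relative rate.

## 5. Application: Slowly Switching Systems

Memory should help most when the state changes rarely. In this regime we examine two choices that Theorem 2 does not cover: keeping $\lambda$ positive, and decoding the belief nonlinearly, as Song et al. do in their MAP step.

**Setting.** The state space is finite, with at least two states and positive stationary masses $\pi_i$. Different states have different observation laws. We assume $\|M\|<1$, which means that one observation determines no nonconstant function of the state.

We take infinitely many training data. The filter then has coefficients $\bar A,\bar K$ from (9), with $\lambda=0$ denoting Definition 1. When $\operatorname{spr}(\bar A)<1$, its stationary belief is equivalent to the vector $x_t\in\mathcal L_s$ defined by

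$$\langle x_t,g\rangle=\sum_{j\ge0}\bar K\bar A^jg(o_{t-j}).\tag{12}$$

Here $Z=(SS^*)^{-1}$ exists, and $G_s=(I+\lambda Z)^{-1}$.

A *slowly switching* chain has $P=e^{\epsilon L}$, where $L$ is a fixed irreducible generator and $\epsilon\to0$. The observation model is fixed, and we do not assume reversibility. The error of the Bayes filter tends to zero: the last $\lfloor\epsilon^{-1/2}\rfloor$ observations come from one state with probability tending to one, and they identify it.

**Accuracy of the belief.** Tuning cannot give the Hilbert space filter this property.

**Theorem 8** *Let $P$ be invertible. For all kernels and all $\lambda\ge0$ with $\operatorname{spr}(\bar A)<1$,*

$$\max_{\|g\|=1}\|g(s_0)-\langle x_0,g\rangle\|\ \ge\ \frac{1-\|M\|}{\|P^{-1}\|}.$$

**Proof** Put $N_\lambda=I-M_\lambda$ and $R=I-P^*\bar A-B\bar K$. The equations (9) give

$$R=N_\lambda(I-P^*\bar A),\qquad \bar A=Q^{-1}PR,\qquad Q:=I+\lambda Z-PP^*\succ0.$$

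Hence $R=(N_\lambda^{-1}+P^*Q^{-1}P)^{-1}$ is positive definite.

Define $D$ by $Dg(s_0)=\mathbb E[g(s_0)-\langle x_0,g\rangle\mid s_0]$. The error for $g$ at time $1$ is the error for $\bar Ag$ at time $0$, plus $g(s_1)-\bar Ag(s_0)-\bar Kg(o_1)$. Conditioning on $s_1$ gives $D=P^*D\bar A+R$. With $D'=P^*D(P^*)^{-1}$, taking traces yields

$$\operatorname{tr}R=\operatorname{tr}\big(D'(I-P^*\bar A)\big)=\operatorname{tr}(D'N_\lambda^{-1}R)\le\frac{\|D\|\,\|P^{-1}\|}{1-\|M\|}\operatorname{tr}R.$$

This bounds $\|D\|$ from below, and the error for $g$ has norm at least $\|Dg\|$. ■

**Arbitrary decoders.** An inaccurate belief might still determine the state. The following bound applies to every stable linear recursion and every measurable decoder.

**Theorem 9** *Let $x_t=Tx_{t-1}+\xi(o_t)$ be the stationary solution in $\mathbb R^d$, where $T$ is invertible, $\operatorname{spr}(T)<1$, and $\xi$ is square integrable. Put*

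$$\gamma=\Pr(s_1\ne s_0),\qquad \kappa=\gamma^{-1}\max_i\Pr(s_1\ne i\mid s_0=i).$$

*The error probability $p=\Pr(\hat s\ne s_0)$ of any decoder $\hat s=\hat s(x_0)$ satisfies*

$$p+\gamma\ge\frac{|\det T|^{2/\gamma}}{4\kappa}.$$

**Proof** Write $\alpha=-\log|\det T|$. Let $\mathsf H$ denote differential entropy and $\mathsf I$ mutual information. Let $z_t=Tz_{t-1}+\zeta_t$ be stationary, driven by independent standard normal vectors that are independent of the model. Put $y_t=x_t+\eta z_t$ with $\eta>0$. All entropies below are finite.

Given $s_1$, the increment $y_1-Ty_0$ is independent of $y_0$. Hence $\mathsf H(y_1\mid s_1)\ge\mathsf H(y_0\mid s_1)-\alpha$. By stationarity and data processing,

$$\mathsf I(s_0;y_0)=\mathsf I(s_1;y_1)\le\mathsf I(s_1;y_0)+\alpha\le\mathsf I(s_1;x_0)+\alpha.$$

Let $\eta\to0$ and use lower semicontinuity of mutual information. Since $x_0$ and $s_1$ are independent given $s_0$,

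$$\alpha\ge\mathsf I(s_0;x_0)-\mathsf I(s_1;x_0)=\mathsf I(s_0;x_0\mid s_1)\ge\mathsf I(s_0;\hat s\mid s_1).$$

The last quantity averages, over $(s_0,s_1)=(i,j)$, the relative entropy between the laws of $\hat s$ given $s_0=i$ and given $s_1=j$. Keep only the terms with $i\ne j$, and in each retain only the event $\{\hat s\ne j\}$. Data processing and joint convexity give $\alpha\ge\gamma\,\mathrm{kl}(a\|b)$, where $\mathrm{kl}$ is binary relative entropy and

$$a=\Pr(\hat s\ne s_1\mid s_0\ne s_1),\qquad b=\sum_j\Pr(s_1=j\mid s_0\ne s_1)\Pr(\hat s\ne j\mid s_1=j).$$

By stationarity, both $s_0$ and $s_1$ have mass at most $\kappa\pi_i$ at $i$, conditionally on a switch. Thus $1-a\le\kappa p$ and $b\le\kappa(p+\gamma)$.

If $\kappa p>1/2$, the claim is immediate. Otherwise $a\ge1/2$, so $\alpha/\gamma\ge\frac12\log(1/b)-\log2$. This gives $b\ge\frac14e^{-2\alpha/\gamma}$, as required. ■

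**The regularization threshold.** We say that the filter *tracks* a slowly switching chain if $\operatorname{spr}(\bar A)<1$ for all small $\epsilon$, and some decoder of $x_0$ has error probability tending to zero.

**Theorem 10** *Fix the kernels, and let $\lambda=\lambda(\epsilon)\to0$. The filter tracks if and only if $\lambda/\epsilon\to\infty$. In that case, $\|\langle x_0,g\rangle-Mg(s_0)\|\to0$ for every $g\in\mathcal L_s$.*

**Proof** By (10),

$$\begin{aligned}I-\bar A&=(I+\lambda Z-PM_\lambda P^*)^{-1}\big(\lambda Z+I-P+PM_\lambda(I-P^*)\big)\\&=(N^{-1}+o(1))(\lambda Z+O(\epsilon)).\end{aligned}\tag{13}$$

Suppose $\lambda/\epsilon$ is bounded along a sequence on which the filter is stable. Then $-\log|\det\bar A|=O(\epsilon)$, while $\gamma\asymp\epsilon$ and $\kappa$ stays bounded. Theorem 9, with $T=\bar A^*$, bounds the error of every decoder away from zero.

Now suppose $\lambda/\epsilon\to\infty$. Then $\bar A=I-\lambda(N^{-1}Z+o(1))$. The operator $N^{-1}Z$ is self-adjoint and positive definite for the inner product $\langle\cdot,N\cdot\rangle$. Hence $\|\bar A^j\|\le Ce^{-c\lambda j}$ for some constants $C,c>0$. Also $\|\bar K\|=O(\lambda)$ by (9).

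Given the states, the terms in (12) are independent. Replacing them by their conditional means $B\bar K\bar A^jg(s_{-j})$ therefore costs $O(\sqrt\lambda)$ in $L^2$. Next,

$$\|f(s_{-j})-f(s_0)\|^2\le2j\|I-P\|\,\|f\|^2,$$

so replacing each $s_{-j}$ by $s_0$ costs $O\big(\sum_j\lambda e^{-c\lambda j}\sqrt{j\epsilon}\big)=O(\sqrt{\epsilon/\lambda})$. Finally,

$$\sum_{j\ge0}B\bar K\bar A^j=M_\lambda(I-P^*\bar A)(I-\bar A)^{-1}=M_\lambda+O(\epsilon/\lambda)\to M.$$

This proves the stated limit.

Let $q_i=\mathbf 1_{\{i\}}/\pi_i-1$ represent evaluation at state $i$. We have shown that $x_0-Mq_{s_0}\to0$ in probability. If $Mq_i=Mq_j$, then $B^*q_i=B^*q_j$. But $1+B^*q_i$ is the density of the observation law of state $i$ with respect to the marginal observation law, so $i=j$. The points $Mq_i$ are thus distinct, and choosing the nearest one recovers the state with probability tending to one. ■

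With two states, the limiting error for unit $g$ has norm $\|g-Mg\|=1-\|M\|$. So Theorem 8 is asymptotically sharp. Theorem 10 also shows that regularization matters here even with infinite data: removing it too quickly improves the one-step fit but destroys tracking.

## 6. Related work

The regression view of conditional embeddings was developed by Grünewälder et al. (2012), and Li et al. (2022) obtained optimal rates. Those results concern a single regression. Theorem 7 uses the idea that compactness permits operator norm approximation (Mollenhauer & Koltai, 2020). Kostic et al. (2024) obtained time-uniform guarantees for forecasting without observations. Fukumizu et al. (2013), Kanagawa et al. (2016) and Cantelobre et al. (2024) analyze different filters, designed to approximate Bayes' rule. We know of no earlier determination of the error, the stability threshold or the time-uniform limit of recursion (3).

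Training on true states is known as teacher forcing (Williams & Zipser, 1989). The approximation of Song et al. also underlies the forward recursion of maximum entropy Markov models, whose label bias was described by Lafferty et al. (2001). Ross and Bagnell (2010) give worst-case bounds on compounding error, and Sun et al. (2016) train filters on their own beliefs. More recently, Somalwar et al. (2026) compare single-step and multi-step predictors for linear systems. Tomonaga and Doya (2026) analyze variants of teacher forcing to first order in the propagated error. Theorems 2 and 4 give exact errors for nonlinear, non-Gaussian models, with no small parameter. That regularization can improve closed-loop behavior is known (Wikner et al., 2024); Theorem 10 gives a necessary and sufficient scale for this filter.

Several of our tools are classical. The normal equations are those of additive regression (Breiman & Friedman, 1985). In linear Gaussian models, the gain comes from one Riccati step started at zero covariance, and finite-horizon gains are known to be potentially destabilizing (Bitmead et al., 1990). Theorem 6 supplies the sharp threshold over all hidden Markov models. The entropy calculation in Theorem 9 is of the kind used for Bode-type inequalities (Martins & Dahleh, 2008). Zhao et al. (2026) construct linear memories that decode nearly deterministic chains, whereas we study the memory selected by regression (2).

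## 7. Examples

We evaluate the results in closed form on three systems. No simulation is involved.

**Scalar Gaussian data.** Let $s_t$ be a standard normal autoregression with coefficient $\rho\ge0$, observed in normal noise of variance $1/J$. Put $q=1-\rho^2$ and $g(s)=s$. Then $Ag=\rho g/(1+qJ)$ and $\|r(g)\|^2=q/(1+qJ)$. Summing (5) gives

$$\lim_t\mathcal E_t(g)=\frac{1+qJ}{1+2J+qJ^2}=\operatorname{Var}(s_1\mid o_0,o_1),\qquad \mathcal R_1(g)=\frac1{1+J}.$$

The ratio equals one at $q=1$. It tends to one half when $q\to0$ and then $J\to\infty$, so Theorem 3 is sharp. For comparison, the steady-state Kalman error is the positive root of $J\rho^2p^2+q(1+J)p=q$.

*Table 2. Steady-state squared errors for $J=10$*

| $q$ | one observation | limiting Hilbert space filter | Kalman filter |
|---|---|---|---|
| $10^{-1}$ | 0.0909 | 0.0645 | 0.0607 |
| $10^{-2}$ | 0.0909 | 0.0500 | 0.0267 |
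| $10^{-4}$ | 0.0909 | 0.0476 | 0.0031 |
| $\to0$ | 0.0909 | 0.0476 | 0 |

**The rotating particle.** Case (i) of the synthetic experiment of Song et al. has isotropic process variance $0.01$ and observation variance $0.1$. Damp its rotation by a factor $\rho$ to make it stationary. By isotropy, the scalar formulas apply to each coordinate after rescaling, with $qJ=0.1$. As $\rho\to1$, the three errors tend to $0.100$, $0.052$ and $0.027$. The mean estimate of the limiting filter thus has almost twice the Kalman error. The published experiment uses fixed regularization and a nonlinear decoder, so it measures a different quantity.

**A divergent filter.** Take $a=0.3$ and $b=0.9$ in (8). The system is stable, and ignoring all observations estimates $x_t$ with squared error one. The limiting filter has squared error at least $(30/19)^{2t}$. By Theorem 7(b), the learned filter also diverges, with probability tending to one.

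## 8. Conclusion

We have determined what the additive Hilbert space filter gains from its memory. For reversible dynamics, its unregularized limit gains exactly one observation over memoryless regression. For general dynamics it can diverge from maximal correlation $\sqrt3/2$ onward. On slowly switching finite chains, tracking requires the regularization to dominate the switching rate.

Our results use stationarity and the additive dependence on the previous state. The learning theorem also requires compactness, and Section 5 treats finite state spaces with infinite training data. We do not determine the error of the corresponding filter with a product kernel, where the observation and the previous belief interact.
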